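\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{On Parallel ERM Calls in the Small Error Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
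\maketitle

\begin{abstract}
In realizable PAC learning, three parallel calls to an empirical risk minimizer (ERM) give an optimal learner. Asilis, H{\o}gsgaard and Velegkas (NeurIPS '25) brought the aggregation of ERMs to the agnostic setting. With $m$ examples, VC dimension $d$ and best-in-class error $\tau$, they reached error $2.1\tau+O(\sqrt{\tau d/m}+d/m)$ and asked whether their approach can bring the constant down to $1$. The constant $1$ has since been attained by other means.

We determine the limit of one round of aggregation. Once $d$ is at least polylogarithmic in $m/d$, every black-box learner that makes $k$ parallel ERM calls on subsamples pays an extra error of $\Omega(\min\{\tau/k,\ d\ln(m/d)/m\})$, however the subsamples overlap and however the answers are combined. This is tight in the small error regime, and $\Theta(\log(m/d))$ parallel calls are necessary and sufficient for the optimal expected error. For each fixed $k\ge3$ we identify the best constant in front of $\tau$ exactly: it is $9/8$ for three calls and $1+\Theta(1/k)$ in general. Finally, we show that the two-round tie-breaking learner of Asilis et al.\ has constant at least $2$, so their analysis is within $0.1$ of the truth.
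\end{abstract}

\section{Introduction}

A standard way to improve on empirical risk minimization is to run it on several subsamples of the training set and let the resulting hypotheses vote. The method uses the hypothesis class $\cH$ only through an ERM routine, and all calls to that routine can run at the same time. In the realizable case nothing more is needed. A single ERM can lose a factor $\ln(m/d)$ against the optimal error $d/m$, where $m$ is the sample size and $d$ is the VC dimension of $\cH$, but the majority of three ERMs loses only a constant \citep{AHLZ24,RZ26}.

In the agnostic case, let $\tau$ be the error of the best hypothesis in $\cH$. At constant confidence, the optimal error is
\begin{equation}\label{eq:opt}
\tau+\Theta\Big(\sqrt{\tau d/m}+d/m\Big).
\end{equation}
\citet{HLZ24} attained this rate except for very small $\tau$, and asked whether voting methods such as bagging attain it. \citet{AHV25} then analyzed a vote over $O(\log(m/d))$ ERMs trained in parallel, and proved \eqref{eq:opt} with $15\tau$ in place of $\tau$. One further ERM, trained afterwards to break ties, lowered this to $2.1\tau$. They asked whether a better analysis or a modification of their scheme gives the constant $1$.

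\citet{MQZ26} have since proved \eqref{eq:opt} for all $\tau$. Their learner orients a Boolean cube using the projection of the whole class, so it does not tell us what a few ERM calls can do. Three questions about the scheme of \citet{AHV25} remain.

\begin{problem}\label{prob:calls}
Are logarithmically many parallel calls needed for the rate \eqref{eq:opt}, or do constantly many suffice, as in the realizable case?
\end{problem}

\begin{problem}\label{prob:constant}
What is the best constant in front of $\tau$ that any aggregation of $k$ parallel calls can achieve?
\end{problem}

\begin{problem}\label{prob:tie}
How much of the constant $2.1$ is lost by the analysis, and how much by the tie-breaking learner itself?
\end{problem}

\subsection{Overview of Main Results}

A \emph{$k$-call parallel learner} forms $k$ subsamples of its training set, receives an ERM for each, and outputs any classifier computed from the training set and these $k$ hypotheses. The subsamples may overlap, depend on the data, and repeat examples. Repetition is measured by the \emph{load} $W$, the mean squared multiplicity of an example. Subsequences have load $1$, and bootstrap samples have load $2$.

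Let $\cE_k(m,d,\tau)$ be the minimax expected excess error of such learners of load $W$, over instances whose best-in-class error is at most $\tau$. Section~\ref{sec:prelim} has the formal definitions. Throughout, $m\ge d\ge2$ and
\[
L=\ln(em/d).
\]

\begin{theorem}\label{thm:rate}
There is a universal constant $C$ such that the following holds for all $\tau\in[0,1/4]$ and $W\ge1$. If $d/\ln^2d\ge CWL^{10}$, then for every $k\geq1$,
\[
\cE_k(m,d,\tau)=\Omega\left(\sqrt{\frac{\tau d}{m}}+\frac dm+\min\left\{\frac{\tau}{k},\ \frac{dL}{m}\right\}\right).
\]
Conversely, for every $k\ge3$ and with no condition on $d$,
\[
\cE_k(m,d,\tau)=O\left(\sqrt{\frac{\tau d}{m}}+\frac dm+\min\left\{\frac{\tau}{k},\ \sqrt{\frac{\tau dL}{km}}\right\}\right).
\]
\end{theorem}

The bounds match whenever $\tau\le kdL/m$. In this small error regime, the price of making only $k$ parallel calls is $\Theta(\tau/k)$. They also match for all $\tau$ when $k\ge L$. This answers Problem~\ref{prob:calls}. We write $\tau_\cD$ for the best-in-class error under a distribution $\cD$.

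\begin{corollary}\label{cor:calls}
Let $d/\ln^2d\ge CWL^{10}$ and $K\ge1$. Suppose a $k$-call parallel learner of load $W$ has error at most $\tau_\cD+K(\sqrt{\tau_\cD d/m}+d/m)$ on every instance, either in expectation or with probability at least $1/2$. Then $k=\Omega(L/K^2)$. Conversely, $O(L)$ parallel calls attain this guarantee in expectation with a universal $K$.
\end{corollary}

Thus the logarithmic committee size of \citet{AHV25} is exactly what an optimal one-round learner needs. The hard instances have $\tau\asymp kdL/m$, which lies in the polylogarithmic window that their work left open.

Our second result answers Problem~\ref{prob:constant}. Let $\cF_k$ be the set of vectors $f=(f_0,\dots,f_k)\in[0,1]^{k+1}$ with $f_j+f_{k-j}=1$ for all $j$, and define
\[
P_f(q)=\sum_{j=0}^k\binom kj q^j(1-q)^{k-j}f_j,
\qquad
c_k=\inf_{\substack{f\in\cF_k\\ f_0=f_1=0}}\ \sup_{0<q<1}\frac{P_f(q)}{q}\quad(k\ge3).
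\]

\begin{theorem}\label{thm:constant}
Fix $k\ge3$.
\begin{enumerate}
\item For every $c>c_k$ there are a constant $K$ and a $k$-call parallel learner of load $1$ whose expected error is at most $c\tau_\cD+Kd/m$, for all $m,d$ and all instances.
\item For every $c<c_k$ and all $K,W$, there are $m,d$ such that every $k$-call parallel learner of load $W$ has error greater than $c\tau_\cD+Kd/m$ on some instance, both in expectation and with probability at least $0.99$.
\end{enumerate}
Moreover, $c_3=c_4=9/8$, and $1+\frac1{16k}\le c_k\le1+\frac1{k-1}$ for all $k\geq3$.
\end{theorem}

Allowing an additional term $O(\sqrt{\tau_\cD d/m})$ does not move this threshold, because $\sqrt{\tau d/m}\le\epsilon\tau+d/(\epsilon m)$ for every $\epsilon>0$. The same remark applies to our answer to Problem~\ref{prob:tie}.

\begin{theorem}\label{thm:tie}
For every $c<2$ and every $K$, there are $m,d$ and an instance on which the tie-breaking learner of \citet{AHV25} has error greater than $c\tau_\cD+Kd/m$ with probability at least $0.99$. This remains true if its margin $11/243$ is replaced by any fixed number in $(0,1/2)$.
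\end{theorem}

Theorem~\ref{thm:tie} concerns the learner for which they prove the constant $2.1$, before they combine it with that of \citet{HLZ24}.

\subsection{Related Work}

Optimal realizable learning by voting begins with \citet{Han16}, building on \citet{Sim15}. \citet{Lar23} proved that bagging is optimal. Three voters were shown to suffice in expectation by \citet{AHLZ24}, and with high probability by \citet{RZ26}. In the agnostic setting, the lower bound in \eqref{eq:opt} is classical \citep{DGL96}, and \citet{Lon99} obtained expected error $O(\tau+d/m)$ with a one-inclusion algorithm.

The closest earlier lower bound is that of \citet{HLZ24}: proper learners lose a factor $\sqrt{\ln(1/\tau)}$. It does not apply to aggregates of several hypotheses. Lower bounds for voting or for oracle calls are known in other models, including monotone corruptions of the sample \citep{LPS26}, adversarially robust learning \citep{Mon26}, and parallel boosting \citep{KL24}. We know of no earlier result that separates constantly many parallel ERM calls from the optimal rate for i.i.d.\ binary classification.

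Our proofs borrow several ideas. One part of our hard class is the usual coupon-collector obstruction to ERM \citep{AO07,BHMZ20}. The other part is a discrete random energy model \citep{Der81}. The sensitivity of such a model's minimizer to perturbations is known as chaos \citep{Cha14}, and we prove the version that we need directly. We hide the class from the learner by randomizing it, as does \citet{Mon26}. The observation that voting can make poor predictors worse goes back to \citet{Bre96}. Our upper bounds, whose purpose is to show tightness, extend the half-sample inequality of \citet[Lemma~2.1]{MQZ26}. Like them, we remove the randomness from a predictor by thresholding it.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We make the usual measurability assumptions.

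\paragraph{Learning Theory}
An \textbf{instance} consists of a class $\cH\subseteq\{\pm1\}^\cX$ of VC dimension at most $d$, an ERM $\cA$ for $\cH$, and a distribution $\cD$ on $\cX\times\{\pm1\}$. Here $\cA$ is a function that maps each finite sequence of examples to a member of $\cH$ with the fewest mistakes on it. We put $\err(h)=\P_{(x,y)\sim\cD}[h(x)\ne y]$ and $\tau_\cD=\inf_{h\in\cH}\err(h)$.

A \textbf{$k$-call parallel learner} knows $\cX$, $m$ and $d$, and receives $S\sim\cD^m$. Using $S$ and its own randomness, it forms sequences $S_1,\dots,S_k$ from the examples in $S$. It then receives the functions $h_j=\cA(S_j)$, which it may evaluate everywhere, and outputs a classifier $\hat h:\cX\to\{\pm1\}$. Its computation is unrestricted, but it has no other access to $\cH$.

Let $u_j\in\mathbb{Z}_{\ge0}^m$ record how many times each entry of $S$ is used in $S_j$. The learner has \textbf{load} $W\geq 1$ if $\E[\|u_j\|_2^2\mid S]\le Wm$ for all $j$ and $S$. We define
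\[
\cE_k(m,d,\tau)=\inf_{\text{learners of load }W}\ \ \sup_{\text{instances with }\tau_\cD\le\tau}\big(\E\err(\hat h)-\tau_\cD\big).
\]

Each $f\in\cF_k$ describes a randomized \textbf{voting rule}: when $j$ voters say $+1$, predict $+1$ with probability $f_j$. When $j$ voters are wrong, this rule errs with probability $f_j$, whatever the true label. So $P_f(q)$ is its error when the voters err independently with probability $q$. Note that $P_f(1-q)=1-P_f(q)$.

\paragraph{Known Results}
Besides Sauer's lemma and standard probabilistic inequalities, we use three facts.
\begin{itemize}
\item[(F1)] For $\tau\le1/4$, every learner, even one that knows $\cH$, has worst-case expected excess error $\Omega(\sqrt{\tau d/m}+d/m)$ over instances with $\tau_\cD\le\tau$ \citep[Chapter~14]{DGL96}.
\item[(F2)] For fixed examples $(x_i,y_i)_{i\le n}$ and independent uniform signs $\sigma_i$, we have $\E\max_{h\in\cH}\sum_i\sigma_i\ind\{h(x_i)\ne y_i\}\le C\sqrt{dn}$ \citep[Sections~3.2 and~4.3]{DL01}.
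\item[(F3)] A linear combination of $n$ independent fair bits with nonzero coefficients takes each value with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$ \citep{Erd45}.
\end{itemize}

\section{Proof Sketch}

\subsection{Independent Voters: Two Conflicting Demands}

Our hard class has exponentially many independent random \emph{rows}, and a hypothesis starts by choosing one. A small part of the domain is \emph{noisy}. Each noisy point has a hidden type $q$, and each row errs there independently with probability $q$. The remaining points are \emph{clean}. Each row partitions them at random into cells, and a hypothesis may err on $\Theta(d)$ cells of its row. The ERM takes the empirically best row and errs on cells that its input missed. These cells have total mass $\Theta(dL/m)$.

Suppose that the $k$ calls return different rows. On clean points the voters rarely err together, so a learner that sides with a lone dissenter with probability $f_1$ pays about $f_1kdL/m$. On noisy points of type $q$, it errs with probability $P_f(q)$, while any fixed row errs with probability $q$. To match a fixed row for every $q$, the learner needs $P_f(q)=q$, which forces $f_1=1/k$. It cannot meet both demands. Two types, $1-1/(8k)$ and $1/(2k)$, already force a loss of order $\min\{\tau/k,dL/m\}$. The best mixture of types, supplied by the minimax theorem, gives $c_k$.

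\subsection{Overlapping Subsamples: Chaos}

The main difficulty is that the learner chooses the subsamples. If two calls returned the same row but different cells, their agreement would help it tell noisy points from clean ones. A learner could hope to arrange this with heavily overlapping subsamples, and those of \citet{AHV25} do overlap heavily. Since our ERM must be exact, we cannot simply instruct it to change rows.

We show that the best row is more sensitive to the input than the missed cells are. Replacing about a $1/d$ fraction of the sample, up to factors polynomial in $k$, $W$ and $\ln d$, changes the row with high probability. Changing most of the cells takes about a $1/L$ fraction. Hence calls that return the same row also share many cells, and they act as a single voter. To prove the sensitivity for arbitrary multiplicities, we randomize the logarithm of the number of rows. A telescoping sum then shows that the best row has many close competitors.

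\subsection{The Matching Learner: Trimmed Votes}

For the upper bounds, we train each ERM on an independent random half of one part of the data. A vote that ignores minorities of size at most $r$ multiplies $\tau$ by $1+O(r/k)$ and has additive error $O(kd/(rm))$. Balancing these gives \eqref{eq:opt}, unless the best $r$ would be smaller than a constant, in which case we lose $O(\tau/k)$. Mixing this rule with the one that follows a random voter gives the other term of the minimum.

\section{Conclusion}

Three parallel ERM calls are optimal in the realizable case, but no constant number is optimal in the agnostic case. The best leading constant is $c_k=1+\Theta(1/k)$, and the optimal rate takes $\Theta(\log(m/d))$ calls. Our lower bounds hold both in expectation and in probability, while our upper bounds are proved only in expectation. Theorem~\ref{thm:rate} leaves a gap when $k\ll L$ and $\tau\gg kdL/m$. Its lower bound does not cover very small $d$, calls on relabeled data, or general learners with several rounds of calls.

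\appendix

\section{Lower Bounds for Parallel Learners}\label{app:lower}

All our lower bounds for parallel learners come from one reduction to voting rules. Set
\[
\lambda=\frac{kdL}{400m}.
\]
For a finitely supported measure $\nu$ on $(0,1)$, define
\[
\tau_\nu=\int q\,d\nu(q),\qquad
\Psi(\nu)=\min_{f\in\cF_k}\left\{\int P_f\,d\nu+\lambda(f_0+f_1)\right\}.
\]

\begin{proposition}\label{prop:main}
Let $k\le L$, $\kappa\in(0,1/2)$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:dlarge}
\frac{d}{\ln^2d}\ge\frac{CWk^5L}{\kappa\delta^3}.
\end{equation}
Let $\nu$ be a finitely supported measure on $[\kappa,1-\kappa]$ of total mass $\pi\in[d/m,1/2]$, and let $\zeta>0$. For every $k$-call parallel learner of load $W$, there is an instance such that
\[
\tau_\cD\le\tau_\nu+\zeta\qquad\text{and}\qquad
\P\big[\err(\hat h)\ge\Psi(\nu)-\zeta\big]\ge1-\delta.
\]
\end{proposition}

We first derive the consequences of the proposition, and then prove it.

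\subsection{Consequences of Proposition~\ref{prop:main}}

Let $\nu_0$ put mass $1$ at $1-\frac1{8k}$ and mass $\frac18$ at $\frac1{2k}$. For $2\le j\le k$,
\[
\frac{\P[\Bin(k,1/(8k))=j]}{\P[\Bin(k,1/(2k))=j]}\le4^{-j}\Big(1-\frac1{2k}\Big)^{-k}\le\frac18.
\]
Hence $P_f(\frac1{8k})\le f_0+f_1+\frac18P_f(\frac1{2k})$ for every $f\in\cF_k$. Using $P_f(1-q)=1-P_f(q)$, we obtain
\begin{equation}\label{eq:two}
\int P_f\,d\nu_0\ge1-f_0-f_1,\qquad\text{while}\qquad\tau_{\nu_0}=1-\frac1{16k}.
\end{equation}

\begin{lemma}\label{lem:explicit}
Let $k\le L$, $d/\ln^2d\ge CWL^{10}$ and $d/m\le\alpha\le\lambda$. For every $k$-call parallel learner of load $W$, there is an instance with $\tau_\cD\le\alpha$ on which its excess error is at least $\alpha/(64k)$, both in expectation and with probability at least $63/64$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:main} with $\nu=\alpha\nu_0$, $\kappa=1/(8k)$, $\delta=1/(64k)$ and $\zeta=\delta\alpha$. Condition \eqref{eq:dlarge} holds because $k^9L\le L^{10}$. The mass $9\alpha/8$ is at most $1/2$ because $\lambda\le L^2e^{1-L}/400<1/100$. By \eqref{eq:two} and $\alpha\le\lambda$, we have $\Psi(\nu)\ge\alpha$ and $\tau_\nu=\alpha(1-4\delta)$. Thus $\tau_\cD\le\alpha(1-3\delta)$, while $\err(\hat h)\ge\alpha(1-\delta)$ with probability at least $1-\delta$. In particular, $\E\err(\hat h)\ge\alpha(1-2\delta)$.
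\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
By (F1), only the term $\min\{\tau/k,dL/m\}$ needs an argument. Let $\alpha=\min\{\tau,\lambda\}$, so that this term is at most $400\alpha/k$. If $k>L$, it is at most $\sqrt{\tau dL/(km)}\le\sqrt{\tau d/m}$. If $\alpha<d/m$, it is at most $400d/m$. In these two cases (F1) suffices, and otherwise Lemma~\ref{lem:explicit} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calls}]
The bound $k=\Omega(L/K^2)$ is trivial if $k>L$ or $L<400$. Otherwise $\lambda\ge d/m$, and Lemma~\ref{lem:explicit} with $\alpha=\lambda$ gives
\[
\frac{dL}{25600\,m}\le K\Big(\sqrt{\lambda d/m}+\frac dm\Big)\le2K\sqrt{kL}\,\frac dm.
\]
Rearranging proves the bound. The converse is the upper bound of Theorem~\ref{thm:rate} with $k=\lceil3L\rceil$. Appendix~\ref{app:upper} attains it with one learner for all $\tau$.
\end{proof}

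\begin{proof}[Proof of Theorem~\ref{thm:constant}, part 2 and the values of $c_k$]
For $k=3$ and $k=4$, there is just one $f\in\cF_k$ with $f_0=f_1=0$. In both cases $P_f(q)=3q^2-2q^3$, and $\sup_q(3q-2q^2)=9/8$. For general $k$, \eqref{eq:two} gives $c_k\ge(1-\frac1{16k})^{-1}\geq 1+\frac1{16k}$. The rule with $f_0=0$, $f_k=1$ and $f_j=\frac{j-1}{k-2}$ otherwise satisfies $f_j\le\frac j{k-1}$, so $c_k\le\frac k{k-1}$.

For part 2, we may assume $c\ge0$. Fix $c'\in(c,c_k)$. For each $f\in\cF_k$ there is a pair $(q,A)\in(0,1)\times[0,\infty)$ with
\[
P_f(q)/q+A(f_0+f_1)>c'.
\]
Indeed, take $A$ large if $f_0+f_1>0$, and use the definition of $c_k$ otherwise. As $\cF_k$ is compact, finitely many pairs $(q_i,A_i)$ suffice for all $f$. The left side is linear in $f$ and $\cF_k$ is convex, so the minimax theorem gives a probability vector $(p_i)$ under which its average is at least $c'$ for every $f$. Let $\nu_1$ be the sum of the point masses $p_i/q_i$ at $q_i$, and let $A=\sum_ip_iA_i$. Then $\tau_{\nu_1}=1$, the mass of $\nu_1$ is at least $1$, and
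\[
\int P_f\,d\nu_1+A(f_0+f_1)\ge c'\qquad\text{for all }f\in\cF_k.
\]

Choose $T\ge1$ with $(c'-c)T>K$, and set $\nu=(Td/m)\nu_1$. Fix the ratio $m/d$ to be an integer so large that $L\ge k$, $kL\ge400AT$, and $\nu$ has mass at most $1/2$. Then
\[
\Psi(\nu)\ge c'Td/m>c\tau_\nu+Kd/m.
\]
So for small enough $\zeta>0$ and $\delta\le0.01$, we have $(1-\delta)(\Psi(\nu)-\zeta)>c(\tau_\nu+\zeta)+Kd/m$. Keeping $m/d$ fixed, take $d$ large enough for \eqref{eq:dlarge} and apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{The Random Instance}\label{app:instance}

We now work under the assumptions of Proposition~\ref{prop:main}, which allow us to take $d\geq 10$. Set
\[
n=\lfloor d/5\rfloor,\qquad N=\lceil4m/L\rceil,\qquad\beta=n/N.
\]
Then $\frac{dL}{50m}\le\beta\le\frac{dL}{20m}$. Since $m=de^{L-1}$ and $k\le L$,
\begin{equation}\label{eq:beta}
\lambda\le k\beta/8\qquad\text{and}\qquad k\beta\le L^2e^{1-L}/20\le1/2.
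\end{equation}

The domain is $[Q]$, for a large $Q$. Draw $s$ uniformly from $[n]$. Independently for each $x\in[Q]$, draw:
\begin{enumerate}
\item a uniform label $y(x)\in\{\pm1\}$, independent of everything else;
\item a \emph{type}: $x$ is \emph{noisy of type $q$} with probability $\nu(\{q\})$, and \emph{clean} with probability $1-\pi$;
\item \emph{marks} $z_a(x)$ for $a\in[2^n]$, which are i.i.d.\ given the type. They are Bernoulli$(q)$ if $x$ is noisy of type $q$, and uniform on $[N]$ if $x$ is clean.
\end{enumerate}
Let $\cD$ be uniform on the examples $(x,y(x))$. For a \emph{row} $a\in[2^s]$ and a set $B\subseteq[N]$ with $|B|\le n$, let $h_{a,B}$ be the classifier that disagrees with $y$ exactly on
\[
\{x\text{ noisy}:z_a(x)=1\}\ \cup\ \{x\text{ clean}:z_a(x)\in B\}.
\]
Let $\cH$ consist of all the $h_{a,B}$. For fixed $a$, these hypotheses differ from $h_{a,\emptyset}$ on unions of at most $n$ cells of a partition, so they have VC dimension at most $n$. By Sauer's lemma, $\cH$ induces at most $2^n(5e)^n<2^{5n}$ labelings of any $5n$ points. Its VC dimension is therefore at most $d$.

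On a sequence of examples of the form $(x,y(x))$, the ERM $\cA$ returns $h_{a,B}$, chosen as follows. The row $a\in[2^s]$ is the least one with the fewest mistakes on the noisy examples, counted with multiplicity. The set $B$ consists of the $n$ smallest elements of $[N]$ that do not occur as $z_a(x)$ for a clean $x$ in the sequence, or of all such elements if there are fewer than $n$. This hypothesis makes no mistake on the clean examples, so it is an exact minimizer. On all other sequences, $\cA$ returns any minimizer.

\subsection{Analysis of Overlapping Subsamples}

Throughout this subsection we condition on the sample points $x_1,\dots,x_m$ being distinct. The points, their labels and the learner's randomness are independent of $s$, the types and the marks. Hence the same is true of the multiplicity vectors $u_j$. Write $a(u)$ for the row that $\cA$ selects when the multiplicities are $u$, and put $r=\lceil\log_2n\rceil$.

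\begin{lemma}[Chaos]\label{lem:chaos}
Suppose $\pi m\ge n\ge2$, and let $\eta\in(0,1]$. If $u,v\in\mathbb{Z}_{\ge0}^m$ are fixed and $|\supp u\setminus\supp v|\ge\eta m$, then
\[
\P[a(u)=a(v)]\le\frac{3r}{\sqrt{\kappa\eta n}}\left(1+\frac{\|u\|_2}{\sqrt m}\right).
\]
\end{lemma}

\begin{proof}
First condition on the types. Define
\[
X_a=\sum_{\substack{i\in\supp v\\ x_i\text{ noisy}}}u_iz_a(x_i),\qquad
Y_a=\sum_{\substack{i\notin\supp v\\ x_i\text{ noisy}}}u_iz_a(x_i),\qquad b=a(v).
\]
The row $a(u)$ minimizes $X_a+Y_a$ over $[2^s]$. The variables $Y_a$ are i.i.d., integer-valued, and independent of $(s,(X_a)_a,b)$. Let $p=\max_y\P[Y_1=y]$.

Condition further on $(s,(X_a)_a,b)$, and suppose $s\ge r$. Split $[2^s]$ into $2^r$ consecutive groups of size $2^{s-r}$. Let $b_\ell$ be the least minimizer of $X_a$ in group $\ell$, and let
\[
D_\ell=X_{b_\ell}-\min_{a\le2^s}X_a\ge0.
\]
Among the $2^r-1$ groups that do not contain $b$, let $\ell^*$ minimize $Y_{b_\ell}$, with ties broken uniformly at random. Then $\ell^*$ is uniform on these groups, and $(\ell^*,Y_{b_{\ell^*}})$ is independent of $Y_b$.

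If $a(u)=b$, then $X_b+Y_b\le X_{b_{\ell^*}}+Y_{b_{\ell^*}}$, and so $Y_b\le Y_{b_{\ell^*}}+D_{\ell^*}$. The event $Y_b<Y_{b_{\ell^*}}$ says that $Y_b$ is the strict minimum of $2^r$ i.i.d.\ variables, so it has probability at most $2^{-r}\le1/n$. Otherwise $Y_b$ must take one of $D_{\ell^*}+1$ values that are determined independently of it. The conditional probability of $a(u)=b$ is thus at most
\begin{equation}\label{eq:collision}
\frac1n+p\Big(1+\frac1{2^r-1}\sum_{\ell=1}^{2^r}D_\ell\Big).
\end{equation}

Next we average over $s$ and the marks. Let $\phi(t)=\E\min_{a\le2^t}X_a$, which is nonincreasing in $t$. The $X_a$ are i.i.d.\ and independent of $s$, so $\E[D_\ell\mid s]=\phi(s-r)-\phi(s)$. Each increment $\phi(t-1)-\phi(t)$ is counted at most $r$ times in the following sum, whence
\[
\frac1n\sum_{s=r}^n\big(\phi(s-r)-\phi(s)\big)\le\frac rn\big(\phi(0)-\phi(n)\big)\le\frac{r\Gamma}{n},
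\qquad\text{where }\ \Gamma^2=n\sum_{i:\,x_i\text{ noisy}}u_i^2.
\]
The last step is Hoeffding's lemma together with the maximal inequality for $2^n$ sub-Gaussian variables. As $\P[s<r]=(r-1)/n$ and $2^r/(2^r-1)\le2$, \eqref{eq:collision} gives
\begin{equation}\label{eq:giventypes}
\P[a(u)=a(v)\mid\text{types}]\le\frac rn+p+\frac{2rp\Gamma}{n}.
\end{equation}

Finally we average over the types. We have $\E\Gamma^2=n\pi\|u\|_2^2$. To bound $p$, generate each Bernoulli$(q)$ mark as a fair bit with probability $2\kappa$, and as a Bernoulli$(\frac{q-\kappa}{1-2\kappa})$ bit otherwise. Let $Z$ count the indices $i\in\supp u\setminus\supp v$ for which $x_i$ is noisy and $z_1(x_i)$ is generated as a fair bit. By (F3), $p\le\E[(Z+1)^{-1/2}\mid\text{types}]$. The variable $Z$ is binomial, with at least $\eta m$ trials and success probability $2\kappa\pi$. Hence
\[
\E p^2\le\E\frac1{Z+1}\le\frac1{2\kappa\pi\eta m}.
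\]
By Cauchy--Schwarz, the mean of \eqref{eq:giventypes} is at most
\[
\frac rn+\frac1{\sqrt{\kappa\pi\eta m}}+\frac{2r\|u\|_2}{\sqrt{\kappa\eta nm}}.
\]
The claim follows because $\pi m\ge n$ and $\kappa\eta\le1$.
\end{proof}

Write the answer to the $j$th call as $h_j=h_{a_j,B_j}$. Partition $[k]$ into \emph{clusters} according to the value of $a_j$.

\begin{lemma}\label{lem:cluster}
With probability at least $1-\delta/2$, every cluster $J$ satisfies $|\bigcap_{j\in J}B_j|\ge n/2$.
\end{lemma}

\begin{proof}
Let $\eta=\delta/(8kL)$. The load condition gives $\E\|u_j\|_2\le\sqrt{Wm}$. By Lemma~\ref{lem:chaos}, the probability that some $j,j'$ in one cluster have $|\supp u_j\setminus\supp u_{j'}|\ge\eta m$ is at most
\[
6k^2r\sqrt{W/(\kappa\eta n)}\le\delta/4,
\]
where we used \eqref{eq:dlarge}. Condition on everything except the marks of the clean points, and suppose that there is no such pair. This fixes the rows and the clusters, while the marks of the clean points remain independent and uniform.

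Fix a cluster $J$ with row $a$. Let $I$ be the set of clean sample points that occur in every $S_j$ with $j\in J$, and let $U$ be the set of those that occur in at least one. Comparing each call in $J$ with a fixed one shows that $|U\setminus I|\le2|J|\eta m$.

Let $V$ be the number of elements of $[N]$ outside $z_a(I)$. Since $N\ge4$ and $e^{L/2-1}\ge L/2$,
\[
\E V\ge N(1-1/N)^m\ge Ne^{-2m/N}\ge\frac{4m}{L}e^{-L/2}=\frac{4d}{L}e^{L/2-1}\ge2d\ge10n.
\]
The variable $V$ is a sum of indicators with nonpositive covariances, so its variance is at most its mean. Chebyshev's inequality gives $\P[V<n]\le1/n$.

If $V\ge n$, let $B$ consist of the $n$ smallest elements outside $z_a(I)$. The expected number of points $x\in U\setminus I$ with $z_a(x)\in B$ is at most $2|J|\eta mn/N\le|J|\eta Ln/2$. By Markov's inequality, $|B\setminus z_a(U)|\ge n/2$ except with probability $|J|\eta L$.

For $j\in J$, the elements missed by the clean examples of $S_j$ form a subset of $[N]\setminus z_a(I)$ that contains $B\setminus z_a(U)$. Each element of $B\setminus z_a(U)$ is therefore among the $n$ smallest of them, and so belongs to $B_j$. Summing over the clusters, the conditional failure probability is at most $k/n+k\eta L\le\delta/4$.
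\end{proof}

\subsection{From Arbitrary Aggregation to Voting Rules}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Run the learner on the random instance, and let $Q\to\infty$ with all other parameters fixed. All $o(1)$ terms below are uniform over learners. With probability at least $1-\delta/2-o(1)$, the sample points are distinct and the conclusion of Lemma~\ref{lem:cluster} holds. Condition on any such outcome of $s$, the sample, the types and marks of the sample points, and the learner's randomness. This fixes all the pairs $(a_j,B_j)$.

For a point $x$ outside the sample, let $e(x)\in\{0,1\}^k$ record which of $h_1,\dots,h_k$ err at $x$. These patterns are i.i.d., with law $\mu$ say, and they are independent of the labels. Under our conditioning, $\hat h$ is a function of the vote vectors $(h_j(x))_{j\le k}$ of the unsampled points.

Each vote vector is compatible with exactly two patterns, some $e$ and its complement $\bar e$, one for each label. Given all the vote vectors, the unsampled labels are independent, and any prediction at $x$ is wrong with probability at least $\min\{\mu(e),\mu(\bar e)\}/(\mu(e)+\mu(\bar e))$. These lower bounds are i.i.d.\ over $x$, with mean
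\[
R=\frac12\sum_{e\in\{0,1\}^k}\min\{\mu(e),\mu(\bar e)\}.
\]
Apply Hoeffding's inequality once to these lower bounds, and once to the mistakes given the votes. We get $\err(\hat h)\ge R-\zeta$ with probability $1-o(1)$.

We claim that $R\ge\Psi(\nu)$. Let $F(e)$ be $1$, $\frac12$ or $0$ according as $\mu(e)$ is less than, equal to, or greater than $\mu(\bar e)$. Then $F(e)+F(\bar e)=1$ and $R=\E F(e(x))$. Let the clusters be $J_1,\dots,J_{k'}$, with indicator vectors $\ind_{J_\ell}$. For $\omega\in\{0,1\}^k$, define
\[
\tilde F(\omega)=F\Big(\sum_{\ell\le k'}\omega_\ell\ind_{J_\ell}\Big),
\]
which ignores the last $k-k'$ coordinates. Let $f_j$ be the average of $\tilde F$ over the vectors of weight $j$. Then $f\in\cF_k$, $f_0=F(0)$, and
\begin{equation}\label{eq:fone}
\sum_{\ell\le k'}F(\ind_{J_\ell})=kf_1-(k-k')f_0\ge k(f_1-f_0).
\end{equation}

At a noisy point of type $q$, each cluster errs as a whole, independently with probability $q$. So the noisy points contribute exactly $\int P_f\,d\nu$ to $R$.

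At a clean point, each voter errs with probability at most $\beta$. By \eqref{eq:beta}, the pattern is $0$ with probability at least $1/2$. By Lemma~\ref{lem:cluster}, all of $J_\ell$ errs with probability at least $\beta/2$. Independently of this, all other voters are right with probability at least $1/2$, as they use other rows. So the pattern is $\ind_{J_\ell}$ with probability at least $\beta/4$. A point is clean with probability at least $1/2$. By \eqref{eq:fone} and \eqref{eq:beta}, the clean points thus contribute at least
\[
\frac{f_0}4+\frac{k\beta}8(f_1-f_0)\ge\frac{k\beta}8(f_0+f_1)\ge\lambda(f_0+f_1).
\]
This proves the claim.

By the law of large numbers, $\tau_\cD\le\err(h_{1,\emptyset})\le\tau_\nu+\zeta$ with probability $1-o(1)$. For large $Q$, the events $\tau_\cD\le\tau_\nu+\zeta$ and $\err(\hat h)\ge\Psi(\nu)-\zeta$ therefore hold together with probability at least $1-\delta$. By averaging, this remains true for some fixed instance. The first event depends only on the instance, so it holds surely for that instance.
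\end{proof}

\section{The Matching Learner}\label{app:upper}

Let $M=\lfloor m/2\rfloor+1$, so that $m/2\le M\le m$. The learner proceeds as follows.
\begin{enumerate}
\item Independently for each $j\in[k]$, keep each of the first $M-1$ examples with probability $1/2$, put the kept examples in uniformly random order, and call $\cA$ to get $h_j$.
\item Use the remaining examples as a validation set, and output the candidate with the fewest mistakes on them.
\end{enumerate}
For Theorem~\ref{thm:rate}, the candidates are the $k$ \emph{threshold votes}, the $j$th of which predicts $+1$ exactly when at least $j$ voters do. For Theorem~\ref{thm:constant}, they are all $2^{k+1}$ functions of the number of $+1$ votes. The learner has load $1$ and uses neither $d$ nor $\tau_\cD$. In this appendix we write $\tau=\tau_\cD$, and we let $R(f)$ be the expected error of the randomized voting rule $f$ applied to $h_1,\dots,h_k$.

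\begin{lemma}\label{lem:rules}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] If $f\in\cF_k$ has $f_0=f_1=0$ and $P_f(q)\le cq$ for all $q$, then for every $\epsilon\in(0,1/2]$,
\[
R(f)\le\frac{c+k^2\epsilon}{1-\epsilon}\left(\tau+\frac{4d}{\epsilon m}\ln\frac{4e}{\epsilon^2}\right).
\]
\item[(ii)] There is a nondecreasing $f\in\cF_k$ with $f_0=0$ and
\[
R(f)\le\tau+O\left(\sqrt{\frac{\tau d}m}+\frac dm+\min\left\{\frac\tau k,\sqrt{\frac{\tau dL}{km}}\right\}\right).
\]
\end{enumerate}
\end{lemma}

We first derive the upper bounds from this lemma. Both here and in its proof, we use the following estimate. For $\theta\in(0,1]$, let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1-\theta,-1\}$. Then $\E e^{\theta\xi_i}=e^{-\theta^2/2}\cosh(\theta(1-\theta/2))\le1$. By Jensen's inequality, every finite family $\mathcal I$ of finite index sets satisfies
\begin{equation}\label{eq:offset}
\E\max_{I\in\mathcal I}\sum_{i\in I}\xi_i\le\frac{\ln|\mathcal I|}{\theta}.
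\end{equation}
If $\mathcal I$ is a chain, Ville's inequality shows that the maximum exceeds $x\geq0$ with probability at most $e^{-\theta x}$. In that case the left side of \eqref{eq:offset} is also at most $1/\theta$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:constant}]
Condition on the voters. Let $m'\ge m/2$ be the size of the validation set, and let $I_g$ be the set of validation indices at which candidate $g$ errs. The choice of $\hat h$, followed by symmetrization with a ghost sample, gives
\[
(1-\theta)\E\err(\hat h)-\min_g\err(g)
\le\E\max_g\Big((1-\theta)\err(g)-\frac{|I_g|}{m'}\Big)
\le\frac2{m'}\,\E\max_g\sum_{i\in I_g}\xi_i.
\]

For threshold votes, the sets of false positives form a chain, and so do the sets of false negatives. The right side is then at most $8/(\theta m)$. The rule $f$ of Lemma~\ref{lem:rules}(ii) is a mixture of threshold votes, with weights $f_j-f_{j-1}$. Averaging over the voters gives $(1-\theta)\E\err(\hat h)\le R(f)+8/(\theta m)$. Optimizing over $\theta\le1/2$ yields
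\[
\E\err(\hat h)\le R(f)+O\big(\sqrt{R(f)/m}+1/m\big).
\]
Since $R(f)=O(\tau+d/m)$, this proves the upper bound in Theorem~\ref{thm:rate}.

Every $f\in\cF_k$ is a mixture of functions of the vote count. With these candidates, \eqref{eq:offset} gives $(1-\theta)\E\err(\hat h)\le R(f)+4(k+1)/(\theta m)$. Given $c>c_k$, choose $f$ with $f_0=f_1=0$ and $\sup_qP_f(q)/q<c$. Lemma~\ref{lem:rules}(i), with $\epsilon$ and $\theta$ small in terms of $k$ and $c$, proves part 1 of Theorem~\ref{thm:constant}.
\end{proof}

To prove Lemma~\ref{lem:rules}, fix $M$ labeled examples. Let $e_i(h)$ indicate a mistake of $h$ on the $i$th, and let $\rho=\min_{h\in\cH}\sum_ie_i(h)$. Let $T\subseteq[M]$ be a uniformly random subset, and let $h_T$ be the output of $\cA$ on the corresponding examples in random order. Following \citet{MQZ26}, define
\[
w_i=\P[e_i(h_T)=1\mid i\notin T].
\]
If the $M$th example is the test point, then the $k$ voters err on it independently with probability $w_M$. For i.i.d.\ examples the $w_i$ are exchangeable, so
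\begin{equation}\label{eq:loo}
R(f)=\frac1M\,\E\sum_{i=1}^MP_f(w_i),\qquad\text{and}\qquad\E\rho\le M\tau.
\end{equation}

\begin{lemma}\label{lem:weights}
For all $t,\theta\in(0,1]$:
\begin{enumerate}
\item[(a)] $\sum_i(w_i-t)_+\le\rho+Cd/t$;
\item[(b)] $\sum_i\big((1-\theta)w_i+\theta(w_i-t)_+\big)\le\rho+Cd/(\theta t)+2dL/\theta$;
\item[(c)] if $\theta\le1/2$, then $(1-\theta)\sum_i(w_i-t)_+\le\rho+\frac{2d}\theta\ln\frac4{\theta t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_i=2\E[e_i(h_T)\ind\{i\notin T\}]$, and the ERM property gives $2\E\sum_{i\in T}e_i(h_T)\le\rho$. Put $(\sigma_i,\xi_i)=(1,1-\theta)$ if $i\notin T$, and $(\sigma_i,\xi_i)=(-1,-1)$ if $i\in T$. Let $D,D'\subseteq[M]$ be disjoint, and let $\Pi(D')$ be the number of error patterns of $\cH$ on $D'$. By (F2) and \eqref{eq:offset},
\begin{align*}
\sum_{i\in D}w_i+(1-\theta)\sum_{i\in D'}w_i
&\le\rho+2\E\max_h\sum_{i\in D}\sigma_ie_i(h)+2\E\max_h\sum_{i\in D'}\xi_ie_i(h)\\
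&\le\rho+C\sqrt{d|D|}+\frac2\theta\ln\Pi(D').
\end{align*}
The case $D'=\emptyset$ is the inequality of \citet{MQZ26}.

For (a), take $D=\{i:w_i>t\}$ and $D'=\emptyset$, subtract $t|D|$, and use $C\sqrt{d|D|}-t|D|\le C^2d/(4t)$. For (b), take the same $D$ and let $D'$ be its complement. Subtract $\theta t|D|$, and use Sauer's bound $\ln\Pi(D')\le dL$.

For (c), take $D=\emptyset$ and $D'=\{i:w_i>t\}$. For $x\in(0,1]$, Sauer's lemma gives $\Pi(D')\le\sum_{i\le d}\binom{|D'|}i\le x^{-d}e^{x|D'|}$. Choose $x=\theta t/4$, and subtract $(1-\theta)t|D'|\ge t|D'|/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(i) Since $f_0=f_1=0$, we also have $P_f(q)\le k^2q^2/2$. Hence $(q+2\epsilon)P_f(q)\le(c+k^2\epsilon)q^2$. Let $U$ be uniform on $[0,\epsilon]$. Then $\E(q-U)_+$ equals $q^2/(2\epsilon)$ for $q\le\epsilon$, and $q-\epsilon/2$ for $q\ge\epsilon$. In both cases it is at least $q^2/(q+2\epsilon)$, so
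\[
P_f(q)\le(c+k^2\epsilon)\,\E(q-U)_+.
\]
Now apply \eqref{eq:loo} and Lemma~\ref{lem:weights}(c) with $\theta=\epsilon$ and $t=U$, using $\E\ln(1/U)=\ln(e/\epsilon)$.

(ii) For an integer $0\le r<k/2$, define the \emph{trimmed vote} $f^{(r)}\in\cF_k$ by
\[
f^{(r)}_j=\min\Big\{1,\frac{(j-r)_+}{k-2r}\Big\}.
\]
For $r\ge2$, let $U_r$ be the $r$th smallest of $k-1$ independent uniform variables on $[0,1]$. Then $\E[1/U_r]=\frac{k-1}{r-1}\le\frac{2k}r$. Moreover, $\E(\Bin(k,q)-r)_+=k\,\E(q-U_r)_+$, because both sides vanish at $q=0$ and have derivative $k\,\P[\Bin(k-1,q)\ge r]$. Therefore
\begin{equation}\label{eq:trim}
P_{f^{(r)}}(q)\le\frac k{k-2r}\,\E(q-U_r)_+.
\end{equation}

We first obtain excess error $O(\sqrt{\tau d/m}+d/m+\tau/k)$. For $k<8$, apply (i) to $f^{(1)}$ with $c=3/2$ and $\epsilon=1/2$. For $k\ge8$ and $2\le r\le k/4$, combining \eqref{eq:loo}, \eqref{eq:trim} and Lemma~\ref{lem:weights}(a) gives
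\[
R(f^{(r)})\le\tau+\frac{4r\tau}k+O\Big(\frac{kd}{rm}\Big).
\]
Take the admissible integer $r$ closest to $k\sqrt{d/(\tau m)}$, or the largest one if $\tau=0$.

It remains to obtain excess error $O(\sqrt{\tau d(k+L)/(km)}+d/m)$. If $\tau\le k(k+L)d/m$, the previous bound already gives this. Otherwise let
\[
\gamma=\sqrt{k(k+L)d/(\tau m)}<1.
\]
For $k<8$, use $f^{(0)}$, for which $P_{f^{(0)}}(q)=q$. Lemma~\ref{lem:weights}(b) with $t=1$ and $\theta=\gamma/2$ gives $R(f^{(0)})\le(1+\gamma)\tau+O(dL/(\gamma m))$, as required.

For $k\ge8$, use $f=(1-\gamma)f^{(0)}+\gamma f^{(2)}$. Let $A=1+\frac{4\gamma}{k-4}\le1+\frac{8\gamma}k$, and define $\theta\ge\gamma$ by $1-\theta=(1-\gamma)/A$. By \eqref{eq:trim},
\[
P_f(q)\le A\,\E\big[(1-\theta)q+\theta(q-U_2)_+\big].
\]
Lemma~\ref{lem:weights}(b) and \eqref{eq:loo} now give
\[
R(f)\le\tau+\frac{8\gamma\tau}k+O\Big(\frac{(k+L)d}{\gamma m}\Big)=\tau+O\Big(\sqrt{\frac{\tau d(k+L)}{km}}\Big).\qedhere
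\]
\end{proof}

\section{Analysis of the Tie-breaking Learner}

We recall the learner of \citet{AHV25}, with a general margin $\alpha\in(0,1/2)$. The sample size $m$ is a power of $3$, and the sample is cut into three equal parts. Each of the first two parts produces a \emph{committee} of $t$ ERMs, where $t\to\infty$ as $m/d\to\infty$.

The subsample of each committee member is generated independently, as follows. Cut the part into $27$ equal blocks and choose one uniformly. Keep the last $26/27$ of that block, and recurse on its first $1/27$. When fewer than $3^6$ examples remain, keep them all.

A further ERM $h_{\mathrm{tie}}$ is trained on those examples of the third part at which at least an $\alpha$ fraction of some committee errs. The output predicts a label if at least a $1-\alpha$ fraction of each committee votes for it. Otherwise it follows $h_{\mathrm{tie}}$.

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
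We may assume $c\ge0$. Fix $\epsilon\in(0,\alpha)$ with $c(1+2\epsilon)<2$, and fix $\sigma\in(0,1/8]$. Draw $s$ and the labels, types and marks as in Appendix~\ref{app:instance}, where $\nu$ puts mass $\sigma$ at each of
\[
q_1=1-\alpha+\epsilon\qquad\text{and}\qquad q_2=\alpha+\epsilon.
\]
Let $g$ be the classifier that is correct on points of type $q_1$ and wrong everywhere else. Take $\cH=\{h_{a,\emptyset}:a\le2^s\}\cup\{g\}$, which has VC dimension at most $n+1\le d$. The ERM returns $g$ if it is strictly better than every row, and otherwise returns the least optimal row.

Let $d\to\infty$, $m/d\to\infty$ and $Q/m^2\to\infty$. The events asserted below hold with probability $1-o(1)$. To begin with, the sample points are distinct, and $\tau_\cD\le\err(h_{1,\emptyset})\le(1+2\epsilon)\sigma+o(1)$.

\emph{The committees.} In each of the $54$ top-level blocks, at most a third of the examples are noisy. Each member's subsample lies inside one such block and contains at least $26/27$ of it, so it has more clean examples than noisy ones. Hence no member equals $g$, and the member with multiplicity vector $u$ is $h_{a(u),\emptyset}$.

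Fix an integer $J$. With probability $1-27^{-J}$, two members of one committee choose different blocks at one of the first $J$ levels. Each of their subsamples then contains at least $729^{-J}m$ examples that the other lacks. Lemma~\ref{lem:chaos}, whose proof uses only its stated hypotheses and the range of the types, shows that they share a row with probability at most $27^{-J}+o(1)$. Let $\chi$ be the fraction of the $t^2$ ordered pairs in a committee that share a row. Since $J$ is arbitrary and $t\to\infty$, we have $\E\chi\to0$.

Consider a point of type $q$ outside the first two parts of the sample. Given the members' rows, the fraction of a committee that errs there has mean $q$ and variance $q(1-q)\chi$. Call a noisy point \emph{typical} if this fraction exceeds $q-\epsilon$ for both committees. By the inequalities of Chebyshev and Markov, atypical noisy points make up an $o(1)$ fraction of the domain, and also of the third part of the sample.

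\emph{The tie-breaker.} The training set of $h_{\mathrm{tie}}$ contains every typical noisy example of the third part. It contains no clean example, because no member errs on one. So $g$ makes at most $(\sigma+o(1))m/3$ mistakes on it. Every row makes at least $((1+2\epsilon)\sigma-o(1))m/3$ mistakes on it, by Hoeffding's inequality and a union bound over $2^n=2^{o(m)}$ rows. Therefore $h_{\mathrm{tie}}=g$.

\emph{The output.} At a typical point of type $q_1$, more than a $1-\alpha$ fraction of each committee is wrong, so the output is wrong. At a typical point of type $q_2$, less than a $1-\alpha$ fraction of each committee is right. The output then either follows the committees to the wrong label or follows $g$, and is wrong in both cases. Thus $\err(\hat h)\ge2\sigma-o(1)$, whereas
\[
c\tau_\cD+Kd/m\le c(1+2\epsilon)\sigma+o(1).
\]
For large enough parameters, $\err(\hat h)>c\tau_\cD+Kd/m$ with probability at least $0.99$. By averaging, the same holds for some fixed instance.
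\end{proof}

\end{document}
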